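\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\setcounter{equation}{0}\section{#1}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newcommand{\app}[2]{\setcounter{equation}{0}
\renewcommand{\theequation}{#1.\arabic{equation}}\section*{Appendix #1: #2}}
\def\bq{\begin{equation}}
\def\eq{\end{equation}}
\def\im{{\rm Im}\,}
\def\Res{{\rm Res}}
\begin{document}

\begin{center}
{\large\bf THE SLOWEST DECAY OF THE GAP PROBABILITY\\
FOR RANDOM MATRICES IN A SYMMETRIC SOURCE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Br\'ezin and Hikami proposed that the probability $E(s)$ of an empty interval, for a Gaussian Hermitian matrix in an external source, is Gaussian in the number $\tilde s$ of levels which the density of states assigns to the interval. We find the smallest possible coefficient of this Gaussian when the matrix has even size, the spectrum of the source is symmetric, and the interval is centered at the origin. With $\tilde s$ computed from Pastur's equation, we prove that $E(s)\le\exp[-\frac{3\pi^2}{32}(\tilde s-10)^2]$ whenever $\tilde s\ge10$, for every such source and every size. The constant $3\pi^2/32$ is optimal; it is approached by two distant edges. For a half-line and an arbitrary source the bound is $\exp[-\frac{3\pi^2}{16}\tilde s^2]$, and this constant is optimal as well. Both results follow from a monotonicity property: at fixed $\tilde s$, opening the gap of the source can only lower the planar free energy cost of emptying the interval.
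\end{abstract}

\sect{INTRODUCTION}

The probability $E(s)$ that an interval of length $s$ is free of eigenvalues determines the level spacing distribution, and its decay at large $s$ measures the rigidity of the spectrum \cite{Mehta}. The natural variable for this decay is the number $\tilde s$ of levels which the density of states assigns to the interval. In the three classical scaling limits one has $\ln E\sim-C\tilde s^2$, with
\bq\label{1.1}
C_{\rm sine}=\frac{\pi^2}{8}\simeq1.234,\qquad
C_{\rm Airy}=\frac{3\pi^2}{16}\simeq1.851,\qquad
C_{\rm cusp}=\frac{\pi^2}{3\cdot2^{5/3}}\simeq1.036 .
\eq
The first value holds in the bulk \cite{Widom} and the second at an edge \cite{TW,DIK}. The third belongs to the closure of a gap, where the density of states is $\frac{\sqrt3}{2\pi}|x|^{1/3}$. There Br\'ezin and Hikami found $\ln E\sim-9\cdot2^{-25/3}s^{8/3}$ \cite{BH}, which was later proved and refined by Dai, Xu and Zhang \cite{DXZ}. The Gaussian law in $\tilde s$ is the general ansatz of \cite{BH}; for a density vanishing like a power it also appears in \cite{Forrester,CET}.

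Each of these results concerns one limiting kernel. A general source can produce edges, cusps and small clusters of levels on many scales at once. We ask here how small the coefficient $C$ can be made by a choice of the source.

Let $H=H_0+V$, where $H_0$ is a fixed $N\times N$ Hermitian matrix and the Hermitian matrix $V$ has the weight $e^{-{\rm Tr}V^2}$. By the density of states we always mean the solution of Pastur's equation \cite{Pastur,Biane} for the given $H_0$,
\bq\label{1.2}
\rho(\lambda)=\frac2\pi\,\im\omega,\qquad
\lambda=\omega+\frac12{\rm Tr}\frac1{\omega-H_0},\qquad \im\omega>0,
\eq
with $\rho=0$ if there is no such root. Its integral is $N$. We also need the increasing function $\Phi$ on $[0,1]$ defined, for $-2\le x\le2$, by
\bq\label{1.3}
\sigma(x)=\int_{-2}^x\frac{\sqrt{4-y^2}}{2\pi}\,dy,\qquad
\Phi(\sigma(x))=\int_{-2}^x\max_{-2\le y\le x'}(x'-y)\Big(1-\frac{y^2}4\Big)dx' .
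\eq
We prove three statements, in which $x_+=\max(x,0)$.

\medskip\noindent
{\bf (A)} {\it Let $N$ be even and let $H_0$ have the eigenvalues $\pm a_1,\dots,\pm a_{N/2}$. Let $E(s)$ be the probability that $H$ has no eigenvalue in $(-s/2,s/2)$, and $\tilde s=\int_{-s/2}^{s/2}\rho$. Then, for every $s>0$,}
\bq\label{1.4}
E(s)\le\exp\Big[-\frac{N^2}2\,\Phi\Big(\frac{(\tilde s-10)_+}N\Big)\Big]
\le\exp\Big[-\frac{3\pi^2}{32}(\tilde s-10)_+^2\Big].
\eq

\noindent
{\bf (B)} {\it For every $N$, every Hermitian $H_0$ and every real $x$, with $\tilde s=\int_{-\infty}^x\rho$,}
\bq\label{1.5}
{\rm Prob}[\lambda_{\min}(H)>x]\le\exp\big[-N^2\Phi(\tilde s/N)\big]
\le\exp\Big[-\frac{3\pi^2}{16}\tilde s^2\Big].
\eq

\noindent
{\bf (C)} {\it The constants are optimal. If the supremum runs over all sizes, sources and intervals allowed in (A), then}
\bq\label{1.6}
\sup\{E(s):\tilde s\ge m\}=\exp\Big[-\Big(\frac{3\pi^2}{32}+o(1)\Big)m^2\Big],\qquad m\to\infty .
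\eq
{\it The same holds for the half-lines of (B), with $3\pi^2/16$.}

\medskip
Since $3\pi^2/32\simeq0.925$, the coefficient found at the closure of the gap is only twelve percent above the minimum over all symmetric sources and centered intervals. For a half-line, no source gives a smaller coefficient than the Airy kernel.

The function $\Phi$ is known from the problem without a source. For $H_0=0$ and $-2<x<2$,
\bq\label{1.7}
\lim_{N\to\infty}N^{-2}\ln{\rm Prob}\big[\lambda_{\min}(V)>x\sqrt{N/2}\,\big]=-\Phi(\sigma(x)).
\eq
This follows from the large deviation principle of Ben Arous and Guionnet \cite{BG} and the solution of the constrained Coulomb gas by Dean and Majumdar \cite{DM}. We use it only for (C). For $H_0=0$ there are also bounds at finite $N$, with unspecified constants, at the edge \cite{LR} and for bulk spacings \cite{Johnston}. For sources with a limiting spectral distribution, deviations of order $N^2$ are described by Matytsin's variational problem \cite{Matytsin,GZ}; its analogue at an Airy edge is given in \cite{QR}. These works do not compare different sources, and the large deviation principles are not uniform in the source.

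In Section 2 we reduce $E(s)$ to a problem with a single wall. In Section 3 we bound its probability by a planar free energy $J$. The tools used there are familiar ones: the solution of an external field problem through a few self-consistent parameters, as in \cite{BGross}, the variational formulae for a spectral curve \cite{EO}, and an exponential supermartingale, as in \cite{GZ}. The main step is in Section 4, where we minimize $J$ over all sources. The longer calculations are in the Appendices.

\sect{The density of states in a symmetric source}

For a source with distinct eigenvalues $a_j$, the Itzykson--Zuber formula \cite{IZ} gives the ordered levels of $H$ the density
\bq\label{2.1}
\frac{\Delta(\lambda)}{\Delta(a)}\det\big[\pi^{-1/2}e^{-(\lambda_i-a_j)^2}\big],
\eq
where $\Delta$ is the Vandermonde determinant. Now take the source $\pm a_1,\dots,\pm a_n$, with $N=2n$, and put $\alpha_j=a_j^2$ and $S=s^2/4$. We call $\alpha$ {\it generic} if its entries are positive and distinct, and we then label them in increasing order.

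By (\ref{2.1}), $E(s)$ is proportional to the determinant of the integrals of $\lambda^{i-1}e^{-(\lambda\mp a_j)^2}$ over $|\lambda|>s/2$. Sums and differences of the columns separate the even powers from the odd ones, as in the case without a source \cite{Mehta}. Fixing the constant at $s=0$, we obtain
\bq\label{2.2}
E(s)=P_{-1/2}(\alpha,S)\,P_{1/2}(\alpha,S),
\eq
\bq\label{2.3}
P_d(\alpha,S)=\int_{S<y_1<\dots<y_n}\frac{\Delta(y)}{\Delta(\alpha)}
\det\Big[\Big(\frac{y_i}{\alpha_j}\Big)^{d/2}e^{-y_i-\alpha_j}I_d(2\sqrt{y_i\alpha_j})\Big]dy .
\eq
For $d\ge-1/2$ the integrand is the transition density of non-colliding squared Bessel processes \cite{KO,KT}. More precisely, $P_d={\rm Prob}[\min_jX_j(1)>S]$, where the diffusion $X$ starts from $\alpha$ and has the generator
\bq\label{2.4}
L_d=\sum_j\Big[\alpha_j\partial_j^2+\Big(d+1+\sum_{l\ne j}\frac{2\alpha_j}{\alpha_j-\alpha_l}\Big)\partial_j\Big],
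\qquad\partial_j=\frac\partial{\partial\alpha_j}.
\eq

To describe the density of states we introduce a parameter $\nu\ge0$ and the functions
\bq\label{2.5}
F(y)=1+\sum_{j=1}^n\frac1{y-\alpha_j},\qquad Z_0(y)=yF(y)^2+\nu F(y).
\eq
The equation $Z_0(y)=z$ is the analogue of (\ref{1.2}) for rectangular matrices \cite{DS}. Let $\alpha$ be generic and $z>0$. This equation has $2n+1$ roots. For $y>0$ it reads
\bq\label{2.6}
F(y)=F_\pm(y),\qquad F_\pm(y)=\frac{-\nu\pm\sqrt{\nu^2+4yz}}{2y}.
\eq
Here $F_+>0>F_-$, both $|F_\pm|$ decrease with $y$, and $F_-\to-\infty$ as $y\to0$. Thus $F-F_+$ and $F-F_-$ go from $+\infty$ to $-\infty$ on each interval $(\alpha_j,\alpha_{j+1})$, and so does $F-F_-$ on $(0,\alpha_1)$. This provides $2n-1$ real roots, which we call the {\it interlaced} roots. Hence there is at most one root $\Omega(z)$ in the upper half-plane, and it is simple. We define
\bq\label{2.7}
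M_\nu(\alpha,S)=\frac1\pi\int_0^S\im\frac1{F(\Omega(z))}\,dz .
\eq
The integrand is positive when $\Omega$ exists, and is taken to be zero otherwise. For our source (\ref{1.2}) reads $\lambda=\omega F(\omega^2)$. For $\nu=0$ and $\lambda>0$ we therefore have $\Omega(\lambda^2)=\omega^2$ and $1/F=\omega/\lambda$, so that
\bq\label{2.8}
M_0(\alpha,S)=\tilde s/2 .
\eq

From now on $\nu>0$. For any $\alpha\in[0,\infty)^n$, let $b_1$ be the smallest zero of $F$ and put
\bq\label{2.9}
S_*(\alpha)=\max_{y\le b_1}Z_0(y).
\eq
The function $Z_0$ tends to $-\infty$ on the left, vanishes at $b_1$, and is positive just below $b_1$. Thus $S_*$ is a positive interior maximum, and it is locally Lipschitz in $\alpha$. For $z$ slightly above $S_*$ the equation $Z_0=z$ has non-real roots. For $0<z<S_*$ it has two real roots below $b_1$. For generic $\alpha$ these are not interlaced roots, and so $\Omega(z)$ does not exist. Hence $M_\nu>0$ exactly when $S>S_*$.

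We need the derivatives of $M_\nu$, for generic $\alpha$. The roots depend continuously on the parameters and avoid the zeros and poles of $F$, so $M_\nu$ is continuous in $(\alpha,S,\nu)$. Consider
\bq\label{2.10}
h(z)=\im\Big[\frac zp+yp+\nu\ln p-y-\sum_j\ln(\alpha_j-y)\Big]_{y=\Omega(z),\ p=F(\Omega(z))}
\eq
with principal logarithms. The bracket is stationary in $y$ and $p$ at this point, so that $h'=\im(1/F)$.

The root $\Omega$ exists on finitely many open intervals. At an end of such an interval it tends to a multiple real root. At this root $F>0$: a root with $F<0$ has $y>0$ and solves $F=F_-$, and it is simple since $(F-F_-)'<0$. Therefore $h$ tends to a multiple of $\pi$ at each end. It follows that $M_\nu$ is an integer when $\Omega(S)$ does not exist, and that $M_\nu-h(S)/\pi$ is an integer when it does. Wherever $M_\nu$ is not an integer, it is thus smooth, and with $F=F(\Omega(S))$,
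\bq\label{2.11}
\pi\partial_SM_\nu=\im\frac1F,\qquad
\pi\sum_j\partial_jM_\nu=\im F=-|F|^2\,\im\frac1F,\qquad
\pi\partial_\nu M_\nu=\arg F .
\eq
By the last equation $M_\nu$ is Lipschitz in $\nu$ with constant one. Fatou's lemma gives $\liminf_{\nu\to0}M_\nu\ge M_0$, and therefore
\bq\label{2.12}
M_\nu\ge M_0-\nu .
\eq

\sect{The spectral curve in the presence of a wall}

We now deform the functions (\ref{2.5}) in order to describe a wall at $S>0$. Let
\bq\label{3.1}
U(\zeta)=\zeta+c_0+\frac{c_1}\zeta+\frac{c_2}{\zeta^2}
=\frac{(\zeta+r_0)(\zeta-r)(\zeta-r')}{\zeta^2},\qquad r_0>0,\quad0<r<r' .
\eq
Since $c_2>0$, the cubic $\zeta^3U'=\zeta^3-c_1\zeta-2c_2$ has a single positive zero, which lies in $(r,r')$. For $y\ge0$ let $\zeta(y)\ge r'$ be the solution of $U=y$. Given $\alpha\in[0,\infty)^n$, put
\bq\label{3.2}
\xi_j=\zeta(\alpha_j),\quad m_j=\frac1{U'(\xi_j)}\quad(1\le j\le n),\qquad
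\xi_0=r,\quad m_0=-\frac\nu{U'(r)} .
\eq
All the $m_j$ are positive. We define
\bq\label{3.3}
f(\zeta)=1+\sum_{j=0}^n\frac{m_j}{\zeta-\xi_j},\qquad Z(\zeta)=Uf^2+\nu f,
\eq
and impose on $c=(c_0,c_1,c_2)$ the three conditions
\bq\label{3.4}
\sum_{j=0}^nm_j=n,\qquad\sum_{j=0}^n\frac{m_j}{\xi_j}=1,\qquad
\sum_{j=0}^n\frac{m_j}{\xi_j^2}=\sqrt{\frac S{c_2}} .
\eq
We first derive the properties of any solution, and then turn to existence.

The first condition forces $U'(\xi_j)>1$ for some $j\ge1$, hence $c_1<0$. The other two say that $f(0)=0$ and $Z(0)=S$. Expanding at the origin, we find that $Z'(0)$ is proportional to $\sum_{j\ge0}m_j(1-U'(\xi_j))-\nu$, which vanishes. We may therefore define $\kappa$ by
\bq\label{3.5}
Z=S-\frac{S\kappa}U+O(\zeta^3),\qquad\zeta\to0 .
\eq
Near $\zeta=r$ we have $f=-\nu/U+O(1)$, so $Z$ is regular there. The difference
\bq\label{3.6}
\phi(y)=F(y)-f(\zeta(y))
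\eq
has no pole at the $\alpha_j$, and $\phi=k/y^2+O(y^{-3})$ at infinity for some constant $k$. We write $\phi_j=\phi(\alpha_j)$ and $D=-\sum_j\phi_j$. Sums without limits run over $1\le j\le n$. In Appendix B we prove, for generic $\alpha$, the sum rules
\bq\label{3.7}
D=S-Z(r),\qquad k=\sum_j\alpha_j\phi_j-S\kappa,
\eq
\bq\label{3.8}
k=\sum_j\Big[\alpha_j\phi'(\alpha_j)+\Big(\nu+1+2\alpha_j+\sum_{l\ne j}\frac{2\alpha_j}{\alpha_j-\alpha_l}\Big)\phi_j-\alpha_j\phi_j^2\Big].
\eq
We also prove there, for all $\alpha$, the inequalities
\bq\label{3.9}
\phi(y)\le0\ \ (y\ge0),\qquad-\phi_j\ge\frac{(1-m_j)^2}{\xi_j},\qquad
\alpha_jB_j\ge\frac{17}4\phi_j,
\eq
where $B_j$ is the value of $(2U'U'''-3U''^2)/(12U'^4)$ at $\xi_j$.

Let $\alpha$ be generic, and let us count the roots of $Z=z$ for $0<z\le S$. There are $2n+1$ of them. The function $f$ decreases between its poles, and its zeros are $0$ and $\zeta_1<\dots<\zeta_n$, with $r<\zeta_1<\xi_1$. The argument following (\ref{2.6}) applies to $f(\zeta(y))$ and gives $2n-1$ interlaced roots, all larger than $\zeta_1$. On $(-\infty,\zeta_1]$ the function $Z$ is continuous, with $Z(-\infty)=-\infty$, $Z(0)=S$ and $Z(\zeta_1)=0$. This provides the last two roots, which for $z=S$ form the double root at the origin. Consequently
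\bq\label{3.10}
Z=z\ \mbox{has only real roots if }0<z\le S,\qquad
Z\le S\ \mbox{on }(-\infty,\zeta_1],
\eq
and equality holds on this half-line only at the origin. The root there is exactly double, so $\kappa>0$.

Similarly $Uf+\nu$ has degree $n+2$. It vanishes at $r$, on the negative axis, in $(r',\xi_1)$, and in each of the $n-1$ intervals between $\xi_1,\dots,\xi_n$. These are all its zeros, and they are simple. Hence $Z=f\,(Uf+\nu)$ does not vanish on $[0,r]$, and (\ref{3.7}) gives
\bq\label{3.11}
0<D<S .
\eq

With these facts we show in Appendix C that (\ref{3.4}) has a smooth solution on the whole region
$${\cal R}=\{(\alpha,S):\ \alpha\in[0,\infty)^n,\ S>S_*(\alpha)\}.$$
We also show that there is a continuous function $J(\alpha,S)$, smooth on $\cal R$ and zero for $S\le S_*$, such that on $\cal R$
\bq\label{3.12}
\partial_jJ=\phi_j,\qquad\partial_SJ=\kappa,\qquad\partial_j^2J=\phi'(\alpha_j)+B_j .
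\eq
In particular $J\ge0$, and $J$ is non-increasing in each $\alpha_j$. The identities (\ref{3.7}) extend to all of $\cal R$ by continuity.

We can now bound the probability. Eliminating $k$ between (\ref{3.7}) and (\ref{3.8}), we obtain
\bq\label{3.13}
L_dJ-\sum_j\alpha_j(\partial_jJ)^2+\Big(\sum_j\alpha_j\partial_j+S\partial_S\Big)J
=\sum_j\big[\alpha_jB_j-(\nu-d)\phi_j\big].
\eq
By continuity this holds whenever the $\alpha_j\ge0$ are distinct. The terms $B_j$ can be negative, and this is the reason for keeping $\nu$ free. By (\ref{3.9}), the right-hand side is non-negative if $\nu\ge d+17/4$.

Start $X$ from a generic $\alpha$ with $S>S_*(\alpha)$, and consider
$$Y(u)=\exp\Big[-J\Big(\frac{X(u)}t,\frac St\Big)\Big],\qquad t=1-u,$$
up to the first time $T$ at which the argument of $J$ leaves $\cal R$. By It\^o's formula the drift of $Y$ is $-Y/t$ times the left-hand side of (\ref{3.13}). The stopped process is thus a bounded supermartingale on $0\le u<1$. Since $Y(T)=1$ when $T<1$, we get ${\rm Prob}[T<1]\le e^{-J(\alpha,S)}$.

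Suppose that $\min_jX_j(1)>y>S$. For the source $X(u)/t$ we have $F(y/t)\to1$ as $t\to0$, so that eventually $y/t<b_1$ and $tS_*\ge tZ_0(y/t)>S$. Therefore $T<1$ on this event. We have proved, for generic $\alpha$, that
\bq\label{3.14}
P_d(\alpha,S)\le e^{-J(\alpha,S)}\qquad\mbox{if }\ d\ge-\tfrac12,\quad\nu\ge d+\tfrac{17}4 .
\eq

\sect{Opening the gap}

It remains to find how small $J$ can be at a given value of $M_\nu$. We move the source along $\alpha_j\to\alpha_j+\tau$, that is $\pm a_j\to\pm(a_j^2+\tau)^{1/2}$. This separates the two halves of the source, and it contracts each half to a point. We adjust $S$ so that $M_\nu$ stays fixed.

The variation of $J$ is controlled by two products, which are instances of Weil's reciprocity law. Let $\alpha$ be generic and suppose that $\Omega=\Omega(S)$ exists. Write
$$F=\frac{\prod_i(y-b_i)}{\prod_j(y-\alpha_j)},\qquad Z_0-S=\frac{Q_0(y)}{\prod_j(y-\alpha_j)^2},$$
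with $Q_0$ monic. Then $|Q_0(b_i)|=S\prod_j(b_i-\alpha_j)^2$ and $|Q_0(\alpha_j)|=\alpha_j\prod_i(\alpha_j-b_i)^2$. The product of $|F|$ over the zeros of $Q_0$ is $\prod_i|Q_0(b_i)|/\prod_j|Q_0(\alpha_j)|$. Hence
\bq\label{4.1}
|F(\Omega)|^2\prod_{\rm interlaced}|F|=\frac{S^n}{\prod_j\alpha_j}.
\eq
In the presence of the wall we write
$$f=\frac{\zeta\prod_i(\zeta-\zeta_i)}{(\zeta-r)\prod_j(\zeta-\xi_j)},\qquad
Z-S=\frac{\zeta^2Q(\zeta)}{\prod_j(\zeta-\xi_j)^2},$$
where $1\le i,j\le n$. The polynomial $Q$ is monic and its zeros are the interlaced roots. From (\ref{3.5}), (\ref{3.7}) and $c_2f'(0)^2=S$ we find
\begin{align*}
|Q(0)|&=\frac\kappa{r^2}\prod_i\zeta_i^2,&
|Q(\zeta_i)|&=\frac S{\zeta_i^2}\prod_j(\zeta_i-\xi_j)^2,\\
|Q(r)|&=\frac D{r^2}\prod_j(\xi_j-r)^2,&
|Q(\xi_j)|&=\frac{\alpha_j}{(\xi_j-r)^2}\prod_i(\xi_j-\zeta_i)^2 .
\end{align*}
Dividing the product of the first line by that of the second, we obtain
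\bq\label{4.2}
\prod_{\rm interlaced}|f|=\frac\kappa D\,\frac{S^n}{\prod_j\alpha_j}.
\eq

The two products can be compared factor by factor. Since $\Omega$ exists, $F-F_\pm$ has exactly one zero $y^0$ in each interval used to define the interlaced roots, and it is positive to the left of $y^0$. At the corresponding root $y$ of $f(\zeta(y))=F_\pm(y)$ we have $F-F_\pm=\phi\le0$. Thus $y\ge y^0$: the wall pushes every interlaced root away from the origin. As $|F_\pm|$ decreases, each factor $|f|$ in (\ref{4.2}) is at most the corresponding factor $|F|$ in (\ref{4.1}). Therefore
\bq\label{4.3}
D\ge|F(\Omega)|^2\,\kappa .
\eq

Suppose now that $M=M_\nu(\alpha,S)$ is not an integer. For $z>Z_0(\alpha_n+1)$ there are two real roots beyond $\alpha_n$, so the integrand of (\ref{2.7}) vanishes. The total mass $M_\nu(\alpha+\tau,\infty)$ is thus continuous in $\tau$. It is an integer, and hence a constant, which equals $n$ by Appendix D. For each $\tau\ge0$ there is then a unique $S(\tau)$ with $M_\nu(\alpha+\tau,S(\tau))=M$. By (\ref{2.11}) it is smooth and $dS/d\tau=|F(\Omega)|^2$. From (\ref{3.12}) and (\ref{4.3}) we conclude that
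\bq\label{4.4}
\frac d{d\tau}J(\alpha+\tau,S(\tau))=-D+|F(\Omega)|^2\kappa\le0 .
\eq
For large $\tau$ the density of states becomes a single semicircle. We show in Appendix D that $\lim_{\tau\to\infty}J(\alpha+\tau,S(\tau))\ge n^2\Phi(M/n)$. Hence
\bq\label{4.5}
J(\alpha,S)\ge n^2\,\Phi\big(M_\nu(\alpha,S)/n\big).
\eq
This extends to integer values of $M_\nu$, because $J$ is non-decreasing in $S$ and $M_\nu$ and $\Phi$ are continuous.

We now prove (A). Take $\nu=5$, so that (\ref{3.14}) applies to both $d=\pm1/2$. By (\ref{2.8}) and (\ref{2.12}), $M_5\ge(\tilde s-10)_+/2$. Then (\ref{2.2}) and (\ref{4.5}) give the first inequality of (\ref{1.4}) for generic sources. It extends to the others, since $E(s)$ is continuous in $H_0$ and $\tilde s$ is lower semicontinuous by Fatou's lemma. The second inequality follows from the properties
\bq\label{4.6}
\Phi(\sigma)\ge\frac{3\pi^2}{16}\sigma^2,\qquad
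\lim_{\sigma\to0}\frac{\Phi(\sigma)}{\sigma^2}=\frac{3\pi^2}{16},
\eq
which are checked in Appendix A.

For (B) we may likewise assume that the eigenvalues $a_j$ of $H_0$ are distinct. Take $n=N$, $\alpha_j=(L+a_j)^2$ and $S=(L+x)^2$, and let $L\to\infty$. With $y_i=(L+\lambda_i)^2$ and $d=-1/2$, the entries of the determinant in (\ref{2.3}), multiplied by $dy_i/d\lambda_i$, are
$$\pi^{-1/2}\big[e^{-(\lambda_i-a_j)^2}+e^{-(\lambda_i+a_j+2L)^2}\big].$$
Moreover $\Delta(y)/\Delta(\alpha)\to\Delta(\lambda)/\Delta(a)$. By (\ref{2.1}) and dominated convergence, $P_{-1/2}\to{\rm Prob}[\lambda_{\min}(H)>x]$. At $y=(L+\omega)^2$ we have
$$F=1+\frac1{2L}\sum_j\frac1{\omega-a_j}+O(L^{-2}),\qquad
Z_0=L^2+2L\Big(\omega+\frac12\sum_j\frac1{\omega-a_j}\Big)+O(1).$$
For $z=(L+\lambda)^2$ with $\rho(\lambda)>0$, it follows that $\im(1/F(\Omega))\,dz/d\lambda\to\pi\rho(\lambda)$. Thus $\liminf M_5\ge\tilde s$, and no shift of $\tilde s$ is left in this limit. Equations (\ref{3.14}), (\ref{4.5}) and (\ref{4.6}) now give (\ref{1.5}).

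Finally we prove (C). Take the source of \cite{BH}, with the eigenvalues $\pm L$ each repeated $n=N/2$ times, but with a wide open gap. Fix $-2<x<2$ and let $s/2=L+x\sqrt{n/2}$. As $L\to\infty$, the levels of $H$, measured from $\pm L$, converge to those of the two diagonal blocks of $V$, which are independent. By (\ref{1.2}) the density of states becomes two semicircles, and $\tilde s\to N\sigma(x)$. Then (\ref{1.7}) gives
\bq\label{4.7}
\lim_{N\to\infty}\lim_{L\to\infty}N^{-2}\ln E(s)=-\tfrac12\Phi(\sigma(x)).
\eq
The first bound in (\ref{1.4}) is thus attained, to leading order, at every ratio $0<\tilde s/N<1$. Given $m$, choose the smallest even $N$ with $N\sigma(x)>m$, and then $L$ large. Letting $m\to\infty$ and then $x\to-2$, we obtain from (\ref{4.6}) the lower bound in (\ref{1.6}). The upper bound is (\ref{1.4}). For half-lines the same argument applies with $H_0=0$.

\sect{SUMMARY AND DISCUSSION}

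For a symmetric source of even size and a centered interval, the Gaussian law in $\tilde s$ holds as an upper bound at every $N$, up to a bounded shift of $\tilde s$. Its best coefficient is $3\pi^2/32$. This is one half of the Airy value, because two independent edges which each expel $\tilde s/2$ levels cost $2C_{\rm Airy}(\tilde s/2)^2$. A splitting of this kind, from the kernel of \cite{BH} into two Airy kernels, was studied in \cite{BC}. For a half-line and an arbitrary source the best coefficient is $3\pi^2/16$. At a given ratio $0<\tilde s/N<1$, the ensemble without a source is then extremal to order $N^2$.

For integer $d\ge0$, $P_d$ is the probability that all squared singular values of $A+G$ exceed $S$. Here $G$ is an $n\times(n+d)$ standard complex Gaussian matrix, and the $\alpha_j$ are the eigenvalues of $AA^\dagger$ \cite{KO}. Equations (\ref{3.14}) and (\ref{4.5}) therefore bound this probability too.

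Three limitations should be noted. We have not optimized the shift $10$. Our $\tilde s$ is computed from (\ref{1.2}), and we have not compared it with the exact mean number of levels at finite $N$. Lastly, the factorization (\ref{2.2}) requires symmetry. It is natural to expect that $3\pi^2/32$ remains the optimal constant for a bounded interval and an arbitrary source, but we have not proved this.

\app{A}{The function $\Phi$}

The maximum in (\ref{1.3}) equals $[36x'-x'^3+(x'^2+12)^{3/2}]/54$. By differentiation, $\Phi(\sigma(x))=2\theta(x/\sqrt2)$, where $\theta$ is the function in Eq.~(59) of \cite{DM}. This identifies the limit (\ref{1.7}).

Put $e=x+2$ and $w=x'+2$. The maximum is at most $w^2/4$, because $1-y^2/4\le y+2$. The choice $y=-2+w/2$ shows that it is at least $(w^2/4)(1-w/8)$. Thus
\bq
\frac{e^3}{12}\Big(1-\frac{3e}{32}\Big)\le\Phi\le\frac{e^3}{12}.
\eq
On the other hand $\pi\sigma=\int_0^e\sqrt{w(1-w/4)}\,dw$, which behaves as $\frac23e^{3/2}$ for small $e$. By the Cauchy--Schwarz inequality,
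\bq
(\pi\sigma)^2\le\int_0^e\sqrt w\,dw\int_0^e\sqrt w\Big(1-\frac w4\Big)dw=\frac49e^3\Big(1-\frac{3e}{20}\Big).
\eq
These estimates give (\ref{4.6}).

\app{B}{Sum rules and inequalities}

For a polynomial $\chi(y,p)$ put $\Theta(y)=\chi(y,F)-\chi(y,F-\phi)$. Apply the residue theorem to $\chi(y,F)dy$ and to $\chi(U,f)dU$, and subtract. When $\Theta=O(1/y)$ the result is
\bq\label{B.1}
\sum_j\Res_{\alpha_j}\Theta=\lim_{y\to\infty}y\Theta+(\Res_{\zeta=0}+\Res_{\zeta=r})\,\chi(U,f)\,dU .
\eq
Near $r$ write $f=-\nu/U+f_0+O(U)$, so that $Z(r)=-\nu f_0$. Near $0$ we use $f$ as a coordinate. Since $Z=S+O(f^2)$, we have there $dU=(-2Sf^{-3}+\nu f^{-2}+O(1))\,df$.

For $\chi=p^2/2$, the left-hand side of (\ref{B.1}) is $-D$, and the three terms on the right are $0$, $-S$ and $Z(r)$. For $\chi=yp^2+\nu p$, the left-hand side is $2\sum\alpha_j\phi_j$, and the three terms are $2k$, $2S\kappa$ and $0$, by (\ref{3.5}). This proves (\ref{3.7}). For $\chi=yp^3/3+\nu p^2/2$ we have
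$$\Theta=(yF^2+\nu F)\phi-(yF+\nu/2)\phi^2+y\phi^3/3 .$$
Its residues add up to the right-hand side of (\ref{3.8}), and $y\Theta\to k$. Near the origin $\chi=Sf/3+\nu f^2/6+O(f^3)$, so the residue there is $S\nu/3-S\nu/3=0$. At $r$ it is $\nu^2f_0-\nu^2f_0=0$. This proves (\ref{3.8}).

We turn to (\ref{3.9}). The first condition of (\ref{3.4}) gives, with $\zeta=\zeta(y)$,
\bq\label{B.2}
-\phi(y)=\frac{m_0r}{\zeta(\zeta-r)}+\sum_jT(\zeta,\xi_j),
\eq
$$T(\zeta,\xi)=\frac1\zeta+\frac\xi{U'(\xi)\,\zeta(\zeta-\xi)}-\frac1{U(\zeta)-U(\xi)} .$$
Put $x=1/\zeta$, $w=1/\xi$, $A_1=c_1+c_2(x+w)$ and $A_2=c_1+2c_2w$. For $\zeta,\xi\ge r'$ the quantities
$$K_1=\frac{U(\zeta)-U(\xi)}{\zeta-\xi}=1-xwA_1,\qquad K_2=U'(\xi)=1-w^2A_2$$
are positive. From the identity $xK_1-wK_2=(x-w)(K_1+K_2-1-c_2xw^2)$ we get
\bq\label{B.3}
T=\frac{x\,[(K_1-1)(K_2-1)+c_2xw^2]}{K_1K_2}=\frac{x^2w^2}{K_1K_2}\,(c_2+wA_1A_2).
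\eq
If $A_2>0>A_1$, then $w^2A_2<1$ and $|A_1|\le A_2-A_1\le c_2w$. If $A_1>0>A_2$, then $xwA_1<1$ and $|A_2|\le A_1-A_2\le c_2x$. In both cases $w|A_1A_2|\le c_2$. Hence $T\ge0$ always, and $\phi\le0$.

Fix $j$, and write $\xi=\xi_j$, $K=U'(\xi)=1/m_j$ and $g=c_2/\xi^3$, so that $c_1/\xi^2=1-K-2g$. Keeping only the term $T(\xi,\xi)$ in (\ref{B.2}), and computing $B_j$ from (\ref{3.1}), we find
\bq\label{B.4}
-\phi_j\ge\frac{(K-1)^2+g}{\xi K^2},\qquad B_j=\frac{K-(1+g)^2}{\xi^2K^4}.
\eq
This gives the second inequality of (\ref{3.9}). For the third we may assume $K\le(1+g)^2$. With $q=\xi/r-1>0$ and $v=q/(1+q)$, the equation $U(r)=0$ gives
\bq\label{B.5}
\frac{\alpha_j}\xi=v+(K-1)q-gq^2=q(K-v)-gq^2\le\frac{K^2}{4g}.
\eq
We claim that also $\alpha_j/\xi\le K^2$. For $g\ge1/4$ this follows from (\ref{B.5}). If $K\le1$, then $v\le K$ because $\alpha_j\ge0$, and
$$\frac{\alpha_j}\xi\le v\,\frac{K-v}{1-v}\le vK\le K^2 .$$
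In the remaining case $0<K-1\le2g+g^2\le4g$, and $\alpha_j/\xi\le1+(K-1)^2/(4g)\le K\le K^2$. This proves the claim.

Finally $c_1<0$ means that $K>1-2g$. Therefore
\bq
\frac{\alpha_j}\xi\big[(1+g)^2-K\big]\le\frac{\alpha_j}\xi(4g+g^2)\le4gK^2+\frac14gK^2 .
\eq
Together with (\ref{B.4}) this gives $\alpha_jB_j\ge\frac{17}4\phi_j$.

\app{C}{Existence of the free energy}

{\it Linearization.} Let $(\delta\alpha,\delta S,\delta c)$ satisfy the linearization of (\ref{3.4}) at a solution, and let $\delta f$, $\delta U$ be the variations at fixed $\zeta$. Then
\bq\label{C.1}
\delta f\,U'-\delta U\,f'=\sum_j\frac{m_j\,\delta\alpha_j}{(\zeta-\xi_j)^2}+\sqrt{\frac{c_2}S}\,\frac{\delta S}{\zeta^2}.
\eq
To see this, note that the left-hand side is $U'$ times the variation of $f$ at fixed $U$. As functions of $U$, $f-F(U)$ is regular at $\xi_1,\dots,\xi_n$ and $f+\nu/U$ is regular at $r$. This gives the stated poles at the $\xi_j$, and no pole at $r$. At infinity the left-hand side is $O(\zeta^{-2})$. At the origin it has at most a double pole, with coefficient $\delta(c_2f'(0)^2)/|f'(0)|$. The residue there vanishes because all the others do.

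Since $c_1<0$, the function $U$ has one real critical point, which is positive, and two conjugate ones with negative real part. The derivative $f'=-\sum_{j\ge0}m_j(\zeta-\xi_j)^{-2}$ vanishes at none of them. It is negative at the real one, and at each of the others the imaginary parts of all its terms have the same sign. If $\delta\alpha=\delta S=0$, then by (\ref{C.1}) $\delta U$ vanishes at these three points, and so $\delta c=0$. By the implicit function theorem, the projection $(\alpha,S,c)\mapsto(\alpha,S)$ of the set of solutions is a local diffeomorphism. This includes the points where some $\alpha_j=0$, since $r'$ is a simple zero of $U$.

\medskip\noindent
{\it Limits of solutions.} The conditions (\ref{3.4}) and the Cauchy--Schwarz inequality give the first three of the bounds
\bq\label{C.2}
r\le n,\qquad m_j\le\xi_j\ \ (0\le j\le n),\qquad c_2=r_0rr'\le n^2S,\qquad r_0>r/2 .
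\eq
The last one follows from $c_1=rr'-r_0(r+r')<0$. Consider a sequence of solutions with $(\alpha,S)\to(\alpha^0,S^0)$, where $S^0\ge0$.

Suppose first that $r$ stays away from zero. By (\ref{C.2}), $S^0>0$, and $r_0$ and $r'$ are bounded above and below. Also $(r+r_0)(r'-r)/r^2=\nu/m_0\ge\nu/r$ keeps $r'-r$ away from zero. A subsequence therefore converges to a solution.

Suppose next that $r\to0$. We claim that
\bq\label{C.3}
S^0=S_*(\alpha^0),\qquad\phi_j\to0,\qquad\kappa\to0 .
\eq
By a small perturbation we may take every $\alpha$ in the sequence generic. By (\ref{3.9}) and (\ref{3.11}), $(1-m_j)^2\le S\xi_j$ for $j\ge1$. Since $m_j\le\xi_j$, these $\xi_j$ stay away from zero.

If $r'\ge2n$, then (\ref{3.4}) gives $m_0\ge r/2$, hence $c_2\le4r^2S$ and $r'\le8S$. So $r'$ is bounded in every case, and $c_0=r_0-r-r'$ is bounded below. Moreover $c_2\le r|c_1|+r^2r'$, so that
$$U'(\xi_j)-1=\frac{|c_1|}{\xi_j^2}-\frac{2c_2}{\xi_j^3}\ge\frac{|c_1|}{2\xi_j^2}-o(1).$$
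Thus $\limsup m_j\le1$, whereas $\sum_{j\ge1}m_j=n-m_0\to n$. It follows that $m_j\to1$, $c_1/\xi_j^2\to0$ and $c_2/\xi_j^3\to0$. Then $\alpha_j=c_0+\xi_j(1+o(1))$ shows that $c_0$ and the $\xi_j$ are bounded, and hence $c_1,c_2\to0$.

Along a subsequence $c_0\to\gamma$. Then $U\to\zeta+\gamma$, $f\to F(\zeta+\gamma)$ and $Z\to Z_0(\zeta+\gamma)$, locally uniformly away from the origin and the poles. By (\ref{3.10}) and Hurwitz's theorem, $Z_0=z$ has only real roots for $0<z<S^0$, so $S^0\le S_*$. If $\zeta\ne0$ and $\zeta+\gamma<b_1$, then eventually $\zeta<\zeta_1$, and (\ref{3.10}) gives $Z_0(\zeta+\gamma)\le S^0$. So $S^0\ge S_*$. Cauchy's formula, on circles around the $\alpha_j^0$ and around infinity, gives $\phi_j\to0$ and $k\to0$. Then $\kappa\to0$ by (\ref{3.7}). This proves (\ref{C.3}).

\medskip\noindent
{\it Continuation.} The projection is thus proper over each of the connected regions $\cal R$ and $\{0<S<S_*\}$. Over each of them it is a covering, possibly empty. Over the second it is empty, since both cases above exclude a sequence with $S\to0$. As the projection is open, there is no solution with $S=S_*$ either.

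There is at least one solution. Take $r=1$ and $r'=1+2\nu/(n(1+r_0))$, so that $m_0=n/2$. For large $r_0$ we have $r'<2$ and $U'(2)>2$, while $U'(\infty)=1$. Choose all the $\xi_j$, $j\ge1$, equal to a point beyond $2$ where $U'=2$. The first condition of (\ref{3.4}) then holds. A dilation $U(\zeta)\to\lambda U(\zeta/\lambda)$ preserves the $m_j$ and arranges the second condition. The third defines $S$.

Since $\cal R$ is simply connected, we may choose a smooth solution on all of it. As $(\alpha,S)$ tends to a point with $S=S_*$ we must have $r\to0$, so that (\ref{C.3}) applies.

\medskip\noindent
{\it The function $J$.} By (\ref{C.1}), at fixed $y$ and with $\zeta=\zeta(y)$,
\bq\label{C.4}
\partial_l\phi(y)=\frac1{(y-\alpha_l)^2}-\frac{m_l}{U'(\zeta)(\zeta-\xi_l)^2},\qquad
\partial_S\phi(y)=-\frac{\sqrt{c_2/S}}{U'(\zeta)\,\zeta^2}.
\eq
At $y=\alpha_j$ the first expression is symmetric in $j$ and $l$. Its limit as $y\to\alpha_l$ is $B_l$. The derivative of $Z$ with respect to $\alpha_j$ at fixed $U$ is $(2Uf+\nu)m_j/(U'(\zeta)(\zeta-\xi_j)^2)$. Comparing its term of order $\zeta^2$ with (\ref{3.5}), we find
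$$\partial_j\kappa=-\sqrt{c_2/S}\;m_j/\xi_j^2=\partial_S\phi_j .$$
The form $\sum_j\phi_jd\alpha_j+\kappa\,dS$ is therefore closed, and it has a primitive $J$ on $\cal R$, which satisfies (\ref{3.12}). By (\ref{C.3}) the gradient of $J$ tends to zero at the locally Lipschitz graph $S=S_*$. So $J$ extends continuously to this graph with a constant value, which we take to be zero.

\app{D}{A distant edge}

Put $\ell=\sqrt{2n\tau}$ and consider the source $\alpha+\tau$ as $\tau\to\infty$, with $\alpha$, $n$ and $\nu$ fixed. Uniformly for $u$ in compact subsets of $\mathbb C\setminus\{0\}$,
\bq\label{D.1}
F(\tau+\ell u)=1+\frac n{\ell u}+O(\ell^{-2}),\qquad
Z_0(\tau+\ell u)=\tau+\ell\Big(u+\frac1u\Big)+O(1).
\eq
Let $\alpha$ be generic and $z=\tau+\ell x>0$. If $|x|\ge3$, the values at $u=\pm1$ show that either $z<S_*$ or there are two real roots beyond the last pole. Then $\Omega$ does not exist. If $|x|\le3$, two roots approach the solutions of $u+1/u=x$. They are not interlaced roots, since those lie between the poles or have $F<0$. So $\Omega$ can only be one of these two, and $\ell\,\im(1/F(\Omega))\to n\sqrt{(1-x^2/4)_+}$ uniformly. Hence the total mass is $n$, and the function $S(\tau)$ of Section 4 satisfies
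\bq\label{D.2}
S(\tau)=\tau+\ell\,(x_0+o(1)),\qquad n\sigma(x_0)=M .
\eq

Raising every $\alpha_j+\tau$ to $\alpha_n+\tau$ does not increase $J$, and a bounded shift of $\tau$ preserves (\ref{D.2}). It is therefore enough to bound $J$ from below when all the $\alpha_j$ equal $\tau$. In this case $Z_0$ has degree three, so the roots of $Z_0=z$ are all real for $0<z<S_*$. By (\ref{D.1}) we get $S_*\le\tau-(2-o(1))\ell$. For fixed $\epsilon>0$ and large $\tau$, the points $S=\tau+\ell x$ with $-2+\epsilon\le x\le2$ thus lie in $\cal R$. There we have the identity
\bq\label{D.3}
(S-Z)\big[n+(1-f)(U-\tau)\big]=\tau Df+S\kappa .
\eq
Indeed the bracket equals $(U-\tau)\phi(U)$ near $\xi_1$ and near infinity. With (\ref{3.7}) and $D=-n\phi_1$, this shows that the left-hand side has the same poles as $\tau Df$, at $r$ and $\xi_1$, and is bounded at infinity. The constant is found at the origin from (\ref{3.5}).

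For $-2\le y<x$, choose $\zeta<0$ at which $Z=z=\tau+\ell y$. At this point $f=1/(1+q)$ with $q>0$, and $U=z/f^2-\nu/f$. The bracket in (\ref{D.3}) becomes
$$n+q(\ell y-\nu)+q^2\Big(z+\frac\tau{1+q}\Big).$$
It can be smaller than $n$ only if $q=O(1/\ell)$, and then the coefficient of $q^2$ is $2\tau(1+o(1))$. So the bracket is at least $n(1-y^2/4)-o(1)$. Since $D\ge0$ and $f<1$, we obtain, uniformly in $x$,
\bq\label{D.4}
\tau D+S\kappa\ge n\ell\Big[\max_{-2\le y\le x}(x-y)\Big(1-\frac{y^2}4\Big)-o(1)\Big].
\eq
Along the path $(\tau e^\theta,Se^{-\theta})$, the left-hand side is $-dJ/d\theta$. For $\theta=O(1/\ell)$ the variable $x=(S-\tau)/\ell$ satisfies $-dx/d\theta=(\ell/n)(1+o(1))$. We follow this path from $x=x_0+o(1)$ down to $x=-2+\epsilon$, where we use $J\ge0$. Letting $\tau\to\infty$ and then $\epsilon\to0$, we find from (\ref{1.3}) that
\bq
\liminf_{\tau\to\infty}J(\alpha+\tau,S(\tau))\ge n^2\Phi(\sigma(x_0))=n^2\Phi(M/n).
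\eq
This is the estimate used in (\ref{4.5}).

\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{Widom} H. Widom, J. Approx. Theory {\bf 77}, 51 (1994).
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 159}, 151 (1994).
\bibitem{DIK} P. Deift, A. Its and I. Krasovsky, Commun. Math. Phys. {\bf 278}, 643 (2008).
\bibitem{BH} E. Br\'ezin and S. Hikami, {\it Level spacing of random matrices in an external source}, Phys. Rev. E {\bf 58}, 7176 (1998).
\bibitem{DXZ} D. Dai, S.-X. Xu and L. Zhang, {\it Asymptotics of Fredholm determinant associated with the Pearcey kernel}, arXiv:2002.06370.
\bibitem{Forrester} P. J. Forrester, Nucl. Phys. B {\bf 402}, 709 (1993).
\bibitem{CET} Y. Chen, K. J. Eriksen and C. A. Tracy, J. Phys. A {\bf 28}, L207 (1995).
\bibitem{Pastur} L. A. Pastur, Theor. Math. Phys. {\bf 10}, 67 (1972).
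\bibitem{Biane} P. Biane, Indiana Univ. Math. J. {\bf 46}, 705 (1997).
\bibitem{BG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields {\bf 108}, 517 (1997).
\bibitem{DM} D. S. Dean and S. N. Majumdar, Phys. Rev. E {\bf 77}, 041108 (2008), arXiv:0801.1730.
\bibitem{LR} M. Ledoux and B. Rider, Electron. J. Probab. {\bf 15}, 1319 (2010).
\bibitem{Johnston} S. G. G. Johnston, {\it Log-concavity and concentration bounds for $\beta$-ensemble gaps}, arXiv:2601.04869.
\bibitem{Matytsin} A. Matytsin, Nucl. Phys. B {\bf 411}, 805 (1994).
\bibitem{GZ} A. Guionnet and O. Zeitouni, J. Funct. Anal. {\bf 188}, 461 (2002).
\bibitem{QR} J. Quastel and C. A. Rodriguez, {\it Hydrodynamic large deviations for the Airy lines and the zero dispersion limit of the Kadomtsev--Petviashvili equation}, arXiv:2612.23660.
\bibitem{BGross} E. Br\'ezin and D. J. Gross, Phys. Lett. B {\bf 97}, 120 (1980).
\bibitem{EO} B. Eynard and N. Orantin, Commun. Number Theory Phys. {\bf 1}, 347 (2007).
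\bibitem{IZ} C. Itzykson and J.-B. Zuber, J. Math. Phys. {\bf 21}, 411 (1980).
\bibitem{KO} W. K\"onig and N. O'Connell, Electron. Commun. Probab. {\bf 6}, 107 (2001).
\bibitem{KT} M. Katori and H. Tanemura, J. Stat. Phys. {\bf 142}, 592 (2011).
\bibitem{DS} R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. {\bf 98}, 678 (2007).
\bibitem{BC} M. Bertola and M. Cafasso, Int. Math. Res. Not. {\bf 2012}, 1519 (2012).
\end{thebibliography}

\end{document}
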